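\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\hid}{\cG^{\mathrm{hid}}}
\newcommand{\obs}{\cG^{\mathrm{obs}}}

\title{Oblivious Learning Implies Adaptive Learning: \\ An Optimal Efficient Reduction for Any Feedback}
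\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare oblivious and adaptive adversaries in online learning with partial feedback.
On the way from private learning to online learning, Gonen, Hazan, and Moran~\cite{GHM19} showed that under full information an efficient learner for oblivious adversaries yields an efficient learner for adaptive ones.
Under bandit or weaker feedback, this step has been carried out either one problem at a time or by methods that are not efficient.

We give an efficient black-box reduction that works for every feedback structure.
If the adversary's moves have $n$ bits, it turns expected regret $\sqrt{T}$ against oblivious adversaries into high-probability regret $\tilde O(n^{1/6}T^{5/6})$ against adaptive ones, and into $\tilde O(n^{1/5}T^{4/5})$ when the learner observes its own loss.
If one-way functions exist, both bounds are optimal up to logarithmic factors, even for conversions that are not black-box.
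\end{abstract}

\section{Introduction}

A randomized online learner is easiest to analyze against an \emph{oblivious} adversary, who fixes the whole input in advance.
Many uses of online learning, such as boosting and repeated play in games, need a guarantee against an \emph{adaptive} adversary, who reacts to what the learner does.

Gonen, Hazan, and Moran~\cite{GHM19} met this gap when converting private learners into online learners.
Their weak learner draws a few random experts from the private learner, and an adaptive adversary can discover these experts and defeat them all.
Their remedy is general: train $T$ independent copies of the learner on the entire history, and let the $t$-th copy act in round $t$ only.
This preserves the regret, and so:
\begin{center}
{\it Under full information, an efficient oblivious learner \\ yields an efficient adaptive learner.}
\end{center}

The remedy depends on training a copy without exposing it.
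Under partial feedback a copy learns only by acting, and the adversary sees every action.
Accordingly, adaptive guarantees for bandit problems have been obtained by redesigning each algorithm~\cite{ACFS02,MB04,DH06,AR09,LLWZ20}.
General statistical results exist~\cite{FRSS22,FHMM24}, but they pass through a complexity measure of the problem, and the resulting learner need not be efficient even when the oblivious one is.
This leaves the following question:
\begin{center}
Does efficient oblivious learning imply efficient adaptive learning \\ when the feedback is partial?
\end{center}

We show that it does, for every feedback structure, and we determine the price.
The basic reduction runs several independent copies of the given learner and hands each round to a random one.
Its analysis rests on a concentration inequality for randomly interleaved processes, which applies to any bounded statistic of a run and not only to regret.

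\subsection{Main results}

Definitions appear in Section~\ref{sec:pre}. The notation $\tilde O$ hides universal constants and powers of $\log(T/\delta)$.

\begin{thm}\label{thm:main}
Consider any game in which the adversary has at most $2^n$ moves, and let $\cA$ be a learner with oblivious regret $R(\cdot)$.
Let $2\le K\le T$ and $\delta\in(0,1/2)$. Against every adaptive adversary, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:interleave} has regret at most
\[
K\,R\Bigl(\frac{T}{K}\Bigr)+\tilde O\Bigl(\frac{\sqrt n\;T^{3/2}}{K}\Bigr).
\]
\item[(b)] If losses are observed, Algorithm~\ref{alg:observed} has regret at most
\[
2K\,R\Bigl(\frac{T}{2K}\Bigr)+\tilde O\Bigl(\frac{nT^{2}}{K^2}+\sqrt{KT}\Bigr).
\]
\end{enumerate}
Both algorithms keep $K$ copies of $\cA$ and advance at most one of them, by one step, in each round.
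\end{thm}

The bounds do not depend on the number of actions or on the benchmark class, and the reduction knows nothing about the game.
If $R(t)=\mathrm{poly}(n)\,t^{1-\gamma}$ with $\gamma\in(0,1]$, then $K=\lceil T^{3/4}\rceil$ gives regret $\tilde O(\mathrm{poly}(n)\,T^{1-\gamma/4})$.
So polynomial-time learnability against oblivious adversaries implies polynomial-time learnability against adaptive ones.
The exponent of $T$ gets worse, and the next theorem shows that it must.

\begin{thm}\label{thm:lower}
Assume that one-way functions exist, and let $\kappa$ range over large powers of two.
Let $m\ge\kappa$ be odd, let $\alpha\le 1/64$ be a power of $1/2$, and let $T$ be a horizon, where $m$, $1/\alpha$ and $T$ are polynomially bounded, efficiently computable functions of $\kappa$.
There are games $\hid$ and $\obs$ with $n=6\kappa$ and efficiently computable losses and feedback, such that losses are observed in $\obs$ and the following hold.
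\begin{enumerate}
\item[(a)] In both games a polynomial-time learner has oblivious regret $\alpha\min\{t,m\}$, and a computationally unbounded learner has regret at most $\alpha$ against every adversary.
\item[(b)] If $T\le 2^{-12}\kappa m^2/\alpha^2$, then in $\hid$ a polynomial-time adaptive adversary forces expected regret at least $\alpha T/2$ on every polynomial-time learner, for all large $\kappa$.
\item[(c)] If $T\le 2^{-12}\kappa m^2/\bigl(\alpha\ln(\kappa m/\alpha)\bigr)$, then the same holds in $\obs$.
\end{enumerate}
\end{thm}

\paragraph{The price of adaptivity.}
Suppose that an efficient learner has oblivious regret $\sqrt t$.
Up to logarithmic factors, the best adaptive regret that can be guaranteed efficiently, in the worst case over games, is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Feedback & Adaptive regret & Source\\
\hline
full information & $T^{1/2}$ & \cite{GHM19}\\
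own loss observed & $n^{1/5}\,T^{4/5}$ & Theorems~\ref{thm:main}(b) and \ref{thm:lower}(c)\\
arbitrary & $n^{1/6}\,T^{5/6}$ & Theorems~\ref{thm:main}(a) and \ref{thm:lower}(b)\\
\hline
\end{tabular}
\end{center}
For the upper bounds take $K\approx n^{2/5}T^{3/5}$ and $K\approx n^{1/3}T^{2/3}$; they are trivial when $n>T$.
For the lower bounds take $\alpha\in(\frac{1}{2\sqrt m},\frac1{\sqrt m}]$, so that $\alpha\min\{t,m\}\le\sqrt t$, and take the largest permitted $T$.
In $\obs$ this gives $T=\tilde\Theta(nm^{5/2})$ and regret $\tilde\Omega(nm^2)$.
In $\hid$ it gives $T=\Theta(nm^3)$ and regret $\Omega(nm^{5/2})$.
Since $m$ can be any power of $n$, allowing a larger fixed polynomial in $n$ does not improve the exponents $4/5$ and $5/6$.

The match is not special to the rate $\sqrt t$.
For $R(t)=\alpha\min\{t,m\}$ and $K\approx T/(8m)$, Theorem~\ref{thm:main}(a) gives regret $\alpha T/4$ after $\tilde O(nm^2/\alpha^2)$ rounds.
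This matches Theorem~\ref{thm:lower}(b) in all three parameters.

\paragraph{Learning in games.}
Suppose that each of $N$ players has $d$-bit strategies and an efficient learner with oblivious regret $\mathrm{poly}(N,d)\,t^{1-\gamma}$ relative to all of its strategies, for whatever feedback it receives.
The other players form an adaptive adversary with $n\le Nd$.
If everyone runs Algorithm~\ref{alg:interleave}, then after $\mathrm{poly}(N,d,1/\alpha)$ rounds the empirical distribution of play is, with high probability, an $\alpha$-approximate coarse correlated equilibrium.

\paragraph{Private learning and the role of $n$.}
The full-information lemma of~\cite{GHM19} does not involve $n$.
Under partial feedback some dependence on $n$ is needed even with unlimited computation, and their own weak learner suggests the example.
With a bandit algorithm in place of Multiplicative Weights, that learner only needs to be told whether it erred.
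For point functions, which are privately learnable from a constant number of examples~\cite{BNS13}, no adaptive counterpart exists.

\begin{prop}\label{prop:points}
Consider realizable online learning of point functions over $\{0,1\}^d$, where the learner plays a classifier and sees only its loss.
Expected regret $\tilde O(T^{3/4})$ is achievable against oblivious adversaries, uniformly in $d$.
For $T\le d/2$, an adaptive adversary forces expected regret $3T/8$ on every learner.
\end{prop}

The short proof is in Appendix~\ref{app:points}.

\paragraph{Proof overview.}
Let $z$ be the sequence that the adversary ends up playing against Algorithm~\ref{alg:interleave}.
Imagine that after the game we run a \emph{fresh} copy of $\cA$ on a \emph{fresh} random subsequence of $z$ of density $1/K$.
This imaginary copy faces an oblivious adversary, so its regret is small.
We show that the $K$ real copies behave on average like the imaginary one.
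The reason is that such a subsequence carries only about $nT/K$ bits chosen by the adversary, which is too few to mislead $K$ independent copies when $K\gg\sqrt{nT}$.

The difficulty is that the adversary learns which copy received which move, and picks later moves accordingly.
Replacing real rounds by imaginary ones step by step, and paying the worst-case error each time, loses a polynomial factor.
We instead halve the time interval recursively and charge the error to a variance.
When treating the first half we represent the unknown second half by $O(\log T)$ samples.
This is few enough to keep the information cost low, and enough for the variance to grow by only a factor $1+O(1/\log T)$ per level.

When losses are observed, a large variance means that some copy does much better than the average.
Spending half of the rounds on following the best copy cancels the variance term, and this gives part~(b).

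In the lower bound, a good action takes $m$ rounds to build, and a pseudorandom function prevents shortcuts.
Each of these rounds casts a hidden vote on the quality of the result.
A learner can make substantial progress on only $O(T/m)$ such constructions, and the adversary sees which ones.
A single $n$-bit move can bias the votes of all of them by about $\sqrt{nm/T}$, and a majority over $m$ votes amplifies this bias by $\sqrt m$.

\subsection{Related work}

\paragraph{Oblivious and adaptive adversaries.}
The full-information reduction of~\cite{GHM19} builds on \cite[Lemma~4.1]{CL06}; see also~\cite{HP05}.
With bandit feedback an unmodified algorithm can lose its guarantee: Exp3 has adaptive regret $\Omega(T^{2/3})$~\cite{DH06}.
The closest general result is due to Foster, Rakhlin, Sekhari, and Sridharan~\cite{FRSS22}, who extend~\cite{LG21}.
For finite action sets and observed rewards, they characterize learnability by the convexified Decision-Estimation Coefficient, with an upper bound that holds against adaptive adversaries.
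Their algorithm keeps a weight for every action and solves a minimax problem in each round.
Filmus, Hanneke, Mehalel, and Moran~\cite{FHMM24} bound the statistical price of adaptivity in bandit multiclass classification, and Hanneke and Wang~\cite{HW26} characterize learnability of adversarial noisy bandits.
These works do not convert a given efficient learner.
For specific problems, such as linear bandits~\cite{LLWZ20}, tailored algorithms have better rates than our reduction.
Throughout we use standard regret; sublinear policy regret is impossible against general adaptive adversaries~\cite{ADT12}.

\paragraph{Computational separations.}
Bun~\cite{Bun20}, using Blum's one-way sequences~\cite{Blum94}, showed that the private-to-online step of~\cite{GHM19} cannot be efficient for all private learners of polynomial sample complexity.
In contrast, the oblivious-to-adaptive step survives in full generality.
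Cryptographic lower bounds for adaptivity are known in data analysis~\cite{HU14} and for dynamic algorithms~\cite{BKMNSS22}.
Our adversary adapts the majority attack from adaptive data analysis (see~\cite{BH15}), with random signs and buckets as in CountSketch~\cite{CCF02}.

\paragraph{Robust sampling and streaming.}
Random samples of an adaptive stream approximate the densities of sets~\cite{BY20,ABDMNY21}, and subsampling controls bias in adaptive data analysis~\cite{Blanc23}.
Theorem~\ref{thm:interleaving} is in this spirit, but concerns arbitrary order-dependent functions of a whole subsequence.
Independent copies are also used to make streaming and dynamic algorithms robust~\cite{HKMMS20,BKMNSS22}; there, every copy sees the whole input.
Our proof borrows the averaging over seeds from Newman's theorem~\cite{New91}, the PAC-Bayesian change of measure~\cite{McA99}, and Maurey's sparsification by sampling~\cite{Pis81}.

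\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{Online learning with arbitrary feedback}

A \emph{game} consists of a set $\cZ$ of \emph{moves} with $|\cZ|\le 2^n$ and $n\ge1$, a set $\cW$ of \emph{actions}, a \emph{benchmark class} $\cH\subseteq\cW$, a loss $\ell:\cW\times\cZ\to[0,1]$, a feedback function $\phi$ on $\cW\times\cZ$, and a family of \emph{admissible} sequences of moves that is closed under taking subsequences.
For example, all sequences may be admissible (the agnostic setting), or only those consistent with some concept (the realizable setting).

In round $t$ the learner picks $w_t\in\cW$ and the adversary simultaneously picks $z_t\in\cZ$, keeping the sequence admissible.
The learner then sees only $\phi(w_t,z_t)$.
We say that \emph{losses are observed} if the feedback includes $\ell(w_t,z_t)$.
The regret on $z=(z_1,\dots,z_T)$ is
\[
\sum_{t=1}^T\ell(w_t,z_t)-\OPT(z),\qquad\text{where}\quad \OPT(z)=\inf_{h\in\cH}\sum_{t=1}^T\ell(h,z_t).
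\]
Contexts are covered by letting actions be prediction rules and including the context in the feedback.\footnote{Theorem~\ref{thm:main}(a) also holds for random feedback, as in episodic reinforcement learning: regard the noise in the successive steps of a copy as part of its seed.}

\subsection{Oblivious and adaptive adversaries}

\begin{defn}\textbf{(Oblivious regret)}
Let $R:[0,\infty)\to[0,\infty)$ be concave.
A learner has \emph{oblivious regret} $R$ if, for every $t$ and every fixed admissible sequence of length $t$, its expected regret is at most $R(t)$.
\end{defn}

A learner with regret at most $\alpha m$ on sequences of length at most $m$ meets this definition with $R(t)=\alpha(t+m)$, once it is restarted every $m$ rounds.

An \emph{adaptive} adversary may choose $z_t$ as a function of the entire past.
In the upper bounds it may even know the seeds of all copies of $\cA$ in advance; only the coins that the reduction tosses in the current and later rounds are hidden from it.
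In the lower bounds it uses nothing about the learner except its past actions.

We view $\cA$ as a deterministic procedure with a random seed $r$.
Let $\bar\cZ=\cZ\cup\{\bot\}$.
For $x\in\bar\cZ^T$, let $\Loss(r,x)$ be the total loss of $\cA$ with seed $r$ on the sequence obtained from $x$ by deleting the symbols $\bot$.
(Set it to $0$ if this sequence is inadmissible.)
The length $|x|$ and the value $\OPT(x)$ refer to the same sequence.

\subsection{Standard tools}

We use the inequality $e^v\le 1+v+v^2$ for $|v|\le1$.
For a binomial variable $N$ we have $\E e^N\le e^{2\E N}$, and hence
\begin{equation}\label{eq:binomial}
\Pr[N>2\,\E N+a]\le e^{-a}.
\end{equation}
For distributions $P,Q$ on a finite set and any real function $\Psi$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_{P}\Psi\le \KL(P\|Q)+\ln\E_Q e^{\Psi}.
\end{equation}

\begin{thm}\label{thm:exp3p}
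\textbf{(Regret of Exp3.P \cite{ACFS02}; see \cite[Chapter~3]{BC12})}
In the $K$-armed bandit problem with losses in $[0,1]$ chosen by an adaptive adversary, with probability at least $1-\delta$ the total loss of Exp3.P over $T$ rounds exceeds that of the best arm by $O(\sqrt{KT\ln(K/\delta)})$.
\end{thm}

\section{The Reduction and its Analysis}

We first prove the concentration inequality, and then derive the two parts of Theorem~\ref{thm:main} from it.

\begin{algorithm}
\caption{Random interleaving}
\label{alg:interleave}
\begin{algorithmic}
\State \textbf{Oracle access:} a learner $\cA$ for oblivious adversaries
\State Start copies $\cA^{(1)},\dots,\cA^{(K)}$ with independent seeds $r_1,\dots,r_K$
\For{$t=1$ to $T$}
\State Draw $J_t$ uniformly from $[K]$
\State Play the next action of $\cA^{(J_t)}$, and give the feedback to this copy only
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A concentration inequality for interleaving}\label{sec:concentration}

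The following setting covers both of our algorithms.
Let $K,T\ge2$, let $0<p\le 1/K$, and let $L=\lceil\log_2T\rceil$.
Let $\cF_0\subseteq\dots\subseteq\cF_T$ be a filtration.
The move $z_t$ is $\cF_{t-1}$-measurable.
The index $J_t\in\{0,1,\dots,K\}$ is $\cF_t$-measurable and satisfies $\Pr[J_t=j\mid\cF_{t-1}]=p$ for each $j\in[K]$.
In our applications $\cF_0$ holds the seeds and the adversary's coins, and $\cF_t$ adds the coins of the reduction up to round $t$.

The \emph{input of copy $j$} is the string $x^{(j)}\in\bar\cZ^T$ with $x^{(j)}_t=z_t$ if $J_t=j$ and $x^{(j)}_t=\bot$ otherwise.
Define two distributions on $\bar\cZ$. Both give mass $1-p$ to $\bot$.
The distribution $D_t$ puts the remaining mass on $z_t$, and $Q_t$ spreads it uniformly over $\cZ$.
For an interval $I$ of rounds let $D_I$ and $Q_I$ be the product distributions, and write $D=D_{[T]}$ and $Q=Q_{[T]}$.
Note that $D_I$ is random, that $Q_I$ is fixed, and that always
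\begin{equation}\label{eq:kl}
\KL(D_I\|Q_I)=|I|\,p\ln|\cZ|\le pn|I|.
\end{equation}
For $f:\bar\cZ^I\to\mathbb{R}$, write $D_If$ and $V_If$ for the mean and variance of $f$ under $D_I$.
The \emph{oscillation} of $f$ is $\max f-\min f$.

\begin{lem}\label{lem:bernstein}
Let $f_1,\dots,f_K:\bar\cZ^T\to\mathbb{R}$ be $\cF_0$-measurable functions of oscillation at most $1/(18L)$. Then
\[
\E\exp\Bigl(\sum_{j=1}^K\bigl[f_j(x^{(j)})-Df_j-6V_{[T]}f_j\bigr]\Bigr)\le\exp\Bigl(\frac32L^2\,pnT\Bigr).
\]
\end{lem}

\begin{proof}
Put $s=3L$, $\eta_k=2(1+3/s)^k$ and $\omega_k=1/(s\eta_k)$.
For an interval $I$ and functions $f=(f_1,\dots,f_K)$ on $\bar\cZ^I$, let
\[
\Gamma_{k,I}(f)=\sum_{j=1}^K\bigl[f_j(x^{(j)}_I)-D_If_j-\eta_kV_If_j\bigr].
\]
We prove the following by induction on $k$.
If $I$ starts at round $a+1$, if $1\le |I|\le 2^k$, and if the $f_j$ are $\cF_a$-measurable with oscillation at most $\omega_k$, then
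\begin{equation}\label{eq:induction}
\E\bigl[e^{\Gamma_{k,I}(f)}\mid\cF_a\bigr]\le\exp\bigl(k\,spn|I|/2\bigr).
\end{equation}
The lemma is the case $k=L$, because $\eta_L\le 2e<6$ and hence $\omega_L\ge1/(18L)$.

\emph{A single round.}
Let $I=\{t\}$, with $k$ arbitrary.
Put $G_j=f_j(z_t)-f_j(\bot)$ and $G_0=0$.
These numbers are $\cF_{t-1}$-measurable and lie in $[-1,1]$.
We have $V_If_j=p(1-p)G_j^2\ge pG_j^2/2$ and $\eta_k\ge2$, so
\[
\Gamma_{k,I}(f)\le G_{J_t}-p\sum_j(G_j+G_j^2).
\]
Also $\E[e^{G_{J_t}}\mid\cF_{t-1}]\le 1+p\sum_j(G_j+G_j^2)\le\exp\bigl(p\sum_j(G_j+G_j^2)\bigr)$.
Hence the left side of \eqref{eq:induction} is at most $1$. In particular, the case $k=0$ holds.

\emph{Sampling the second half.}
Assume \eqref{eq:induction} for $k$.
Let $2\le|I|\le2^{k+1}$, and let the $f_j$ have oscillation at most $\omega=\omega_{k+1}$.
Write $\eta=\eta_k$, so that $\eta\omega\le1/s$.
Split $I$ into its first $\lceil|I|/2\rceil$ rounds $I_1$ and the remaining rounds $I_2$.
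For $x\in\bar\cZ^{I_1}$ and $y=(y_1,\dots,y_s)\in(\bar\cZ^{I_2})^s$, define the sample mean and the sample variance
\begin{align*}
\hat f_j^y(x)&=\frac1s\sum_{i=1}^s f_j(x,y_i),\\
\hat v_j^y(x)&=\frac{1}{s(s-1)}\sum_{i<i'}\bigl(f_j(x,y_i)-f_j(x,y_{i'})\bigr)^2,
\end{align*}
and let $g_j^y=\hat f_j^y+\eta\hat v_j^y$.
Since $0\le\hat v^y_j\le\omega^2/2$, the oscillation of $g^y_j$ is at most $\omega(1+\frac1{2s})\le\omega_k$.
Define
\[
\Gamma_1(y)=\Gamma_{k,I_1}(g^y),\qquad
\Gamma_2=\Gamma_{k,I_2}\Bigl(\bigl(f_j(x^{(j)}_{I_1},\cdot)\bigr)_{j\in[K]}\Bigr).
\]
Let $\E_y$ denote the average over $y\sim D_{I_2}^s$, with the outcome of the game held fixed.
We claim that for every outcome,
\begin{equation}\label{eq:split}
\Gamma_{k+1,I}(f)\le\Gamma_2+\E_y\Gamma_1(y).
\end{equation}

\emph{Proof of \eqref{eq:split}.}
The two estimators are unbiased, so $\E_yg_j^y(x)=D_{I_2}f_j(x,\cdot)+\eta V_{I_2}f_j(x,\cdot)$.
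Therefore
\begin{equation}\label{eq:sum}
\Gamma_2+\E_y\Gamma_1(y)=\sum_j\bigl[f_j(x_I^{(j)})-\E_yD_{I_1}g_j^y-\eta\,\E_yV_{I_1}g_j^y\bigr].
\end{equation}
Fix $j$ and drop it from the notation.
Let $v_1=V_{I_1}(D_{I_2}f)$ and $v_2=D_{I_1}(V_{I_2}f)$.
Then $V_If=v_1+v_2$ and $\E_yD_{I_1}g^y=D_If+\eta v_2$. Moreover,
\begin{align*}
\E_yV_{I_1}\hat f^y&\le\E_yD_{I_1}\bigl[(\hat f^y-D_If)^2\bigr]=v_1+\frac{v_2}{s},\\
\E_yV_{I_1}(\eta\hat v^y)&\le\eta^2\,\E_yD_{I_1}\bigl[(\hat v^y)^2\bigr]\le\frac{\eta^2\omega^2}{2}v_2\le\frac{v_2}{2s^2}.
\end{align*}
Using $\mathrm{Var}(X+Y)\le(1+1/s)\mathrm{Var}X+(1+s)\mathrm{Var}Y$, we get
\[
\E_yV_{I_1}g^y\le\Bigl(1+\frac1s\Bigr)\Bigl(v_1+\frac{v_2}s\Bigr)+\frac{1+s}{2s^2}\,v_2\le\Bigl(1+\frac1s\Bigr)v_1+\frac{3}{s}\,v_2 .
\]
So the amount subtracted in the $j$-th term of \eqref{eq:sum} is at most
\[
D_If+\eta(1+3/s)(v_1+v_2)=D_If+\eta_{k+1}V_If .
\]
This proves \eqref{eq:split}.

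\emph{Change of measure.}
The distribution $D_{I_2}$ may depend on what happened during $I_1$, so we replace it by $Q_{I_2}$.
Let $W=\E_{y\sim Q_{I_2}^s}e^{\Gamma_1(y)}$.
By \eqref{eq:dv}, \eqref{eq:kl} and \eqref{eq:split}, for every outcome
\[
e^{\Gamma_{k+1,I}(f)}\le e^{spn|I_2|}\cdot W\cdot e^{\Gamma_2}.
\]
Both $W$ and the functions that define $\Gamma_2$ are determined by the end of $I_1$.
Conditioned on the history up to that time, the induction hypothesis bounds the expectation of $e^{\Gamma_2}$ by $\exp(k\,spn|I_2|/2)$.
For each fixed $y$ the functions $g_j^y$ are $\cF_a$-measurable, so it also gives $\E[W\mid\cF_a]\le\exp(k\,spn|I_1|/2)$.
As $|I_2|\le|I|/2$, the product of the three bounds is at most $\exp((k+1)spn|I|/2)$.
\end{proof}

We now average over the seeds as well.

\begin{thm}\label{thm:interleaving}
\textbf{(Interleaving)}
Let $r_1,\dots,r_K$ be i.i.d.\ $\cF_0$-measurable seeds, and let $F(r,x)\in[0,1]$ be a fixed measurable function.
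Let $\mu(F)=\E_{r,\,x\sim D}F(r,x)$, where $r$ is a fresh seed; this is a function of $z_1,\dots,z_T$.
For $\delta\in(0,1)$ put $U=\frac32L^2pnT+\ln(4/\delta)$.
Then for each $0<\lambda\le1/(18L)$, with probability at least $1-\delta$,
\[
\Bigl|\frac1K\sum_{j=1}^KF(r_j,x^{(j)})-\mu(F)\Bigr|\le 8\lambda\,\mu(F)+\frac{3U}{\lambda K}.
\]
\end{thm}

\begin{proof}
Write $\mu=\mu(F)$, $S=\sum_jF(r_j,x^{(j)})$ and $S'=\sum_jDF(r_j,\cdot)$.
Apply Lemma~\ref{lem:bernstein} to $f_j=\lambda F(r_j,\cdot)$ and to $f_j=-\lambda F(r_j,\cdot)$.
In both cases $V_{[T]}f_j\le\lambda^2DF(r_j,\cdot)$.
By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:S1}
|S-S'|\le6\lambda S'+U/\lambda.
\end{equation}
Next let $\bar F(x)=\E_rF(r,x)$, and define
\[
\Psi_\pm(x)=\pm\lambda\sum_j\bigl(F(r_j,x)-\bar F(x)\bigr)-\lambda^2K\bar F(x).
\]
For fixed $x$ we have $\E_re^{\pm\lambda F(r,x)}\le\exp\bigl((\pm\lambda+\lambda^2)\bar F(x)\bigr)$, so $\E e^{\Psi_\pm(x)}\le1$.
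Hence, with probability at least $1-\delta/2$ over the seeds, $\E_{x\sim Q}e^{\Psi_\pm(x)}\le4/\delta$ for both signs.
On this event \eqref{eq:dv} and \eqref{eq:kl} give $D\Psi_\pm\le U$, whatever the moves are. That is,
\begin{equation}\label{eq:S2}
|S'-K\mu|\le\lambda K\mu+U/\lambda.
\end{equation}
Together \eqref{eq:S1} and \eqref{eq:S2} give $|S-K\mu|\le(7+6\lambda)\lambda K\mu+(2+6\lambda)U/\lambda$.
Since $6\lambda\le1$, the theorem follows.
\end{proof}

\subsection{Arbitrary feedback}

We apply Theorem~\ref{thm:interleaving} to the normalized loss of a copy. Set
\[
M=2pT+\ln(K/\delta),\qquad F(r,x)=\min\{\Loss(r,x)/M,\,1\}.
\]
The number of rounds given to a copy is binomial with mean $pT$.
By \eqref{eq:binomial}, with probability at least $1-\delta$ no copy receives more than $M$ rounds, and then
\begin{equation}\label{eq:notrunc}
\Loss(r_j,x^{(j)})=M\,F(r_j,x^{(j)})\qquad\text{for all }j\in[K].
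\end{equation}
Every $x$ in the support of $D$ is a subsequence of $z$, so it is admissible.
The seed in the definition of $\mu(F)$ is independent of $x$, so the oblivious guarantee applies.
Each $h\in\cH$ has expected loss $p\sum_t\ell(h,z_t)$ on $x\sim D$, and $R$ is concave. Therefore
\begin{equation}\label{eq:ideal}
M\mu(F)\le\E_{x\sim D}\bigl[\OPT(x)+R(|x|)\bigr]\le p\,\OPT(z)+R(pT).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $p=1/K$. As $K\le T$, we have $M=\tilde O(T/K)$ and $U=\tilde O(nT/K)$.
Let $\lambda=\sqrt{U/K}=\tilde O(\sqrt{nT}/K)$.
If $\lambda>1/(18L)$, then the regret is at most $T\le18L\lambda T$, which is within the claimed bound.
Otherwise, by Theorem~\ref{thm:interleaving}, \eqref{eq:notrunc} and \eqref{eq:ideal}, with probability at least $1-2\delta$ the total loss is
\[
M\sum_jF(r_j,x^{(j)})\le KM\bigl(\mu(F)+11\lambda\bigr)\le\OPT(z)+K\,R(T/K)+\tilde O(\lambda T).
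\]
Replacing $\delta$ by $\delta/2$ completes the proof.
\end{proof}

\subsection{Observed losses}

Let $w_t^{(j)}$ be the \emph{pending action} of copy $j$ at round $t$, namely the action it will play the next time it is advanced.
Algorithm~\ref{alg:observed} trains the copies in half of the rounds.
In the other half it plays the pending action of a copy chosen by Exp3.P, without advancing that copy.

\begin{algorithm}
\caption{Random interleaving with observed losses}
\label{alg:observed}
\begin{algorithmic}
\State \textbf{Oracle access:} a learner $\cA$ for oblivious adversaries
\State Start $K$ independent copies of $\cA$, and Exp3.P with $K$ arms
\For{$t=1$ to $T$}
\State Draw an arm $i_t$ from Exp3.P
\State Independently, set $J_t=0$ with probability $1/2$, and otherwise draw $J_t$ uniformly from $[K]$
\If{$J_t\neq0$}
\State Play $w_t^{(J_t)}$, give the feedback to $\cA^{(J_t)}$, and report loss $0$ to Exp3.P
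\Else
\State Play $w_t^{(i_t)}$, and report the loss to Exp3.P only
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Now $p=1/(2K)$.
Let $\ell_t^{(j)}=\ell(w_t^{(j)},z_t)$, which is $\cF_{t-1}$-measurable, and put
\[
X_j=\sum_t\ell_t^{(j)}\mathbf{1}[J_t=0],\qquad Y_j=\sum_t\ell_t^{(j)}\mathbf{1}[J_t=j]=\Loss(r_j,x^{(j)}).
\]
The difference $X_j-KY_j$ is a sum of $T$ martingale differences.
Each has absolute value at most $K$ and conditional second moment at most $K$.
Since $K\le T$, it follows that $\E\exp\bigl((X_j-KY_j)/\sqrt{KT}\bigr)\le e$.
So with probability at least $1-\delta$ we have $X_j\le KY_j+\tilde O(\sqrt{KT})$ for all $j$.

Exp3.P faces the loss vectors $(\ell_t^{(j)}\mathbf{1}[J_t=0])_{j\in[K]}$, which are independent of $i_t$ given the past.
By Theorem~\ref{thm:exp3p}, with probability at least $1-\delta$ its loss is at most $\min_jX_j+\tilde O(\sqrt{KT})$.
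Let $\bar y$ and $y_*$ be the average and the minimum of the numbers $F(r_j,x^{(j)})$.
On these two events and \eqref{eq:notrunc}, the total loss of Algorithm~\ref{alg:observed} is at most
\begin{equation}\label{eq:avgmin}
\sum_jY_j+K\min_jY_j+\tilde O(\sqrt{KT})=KM(\bar y+y_*)+\tilde O(\sqrt{KT}).
\end{equation}

It remains to compare $\bar y+y_*$ with $2\mu(F)$.
For each $q\in\{0,\frac1K,\dots,1\}$, apply Theorem~\ref{thm:interleaving} to $(F-q)_+$ and to $(q-F)_+$, with $\lambda=1/(18L)$ and failure probability $\delta/(2K+2)$.
With probability at least $1-\delta$, the average of each such function $F'$ over the copies is within $\mu(F')/2+\epsilon$ of $\mu(F')$, where $\epsilon=\tilde O(nT/K^2)$.

Take the largest grid point $q\le y_*$, and write $\mu_+=\mu((F-q)_+)$ and $\mu_-=\mu((q-F)_+)$.
The function $(q-F)_+$ vanishes on every copy, so $\mu_-\le2\epsilon$.
The function $(F-q)_+$ has average $\bar y-q$ over the copies, and $\mu_+=\mu(F)-q+\mu_-$. Hence
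\[
\bar y-q\le2\mu_++\epsilon\le2\mu(F)-2q+5\epsilon .
\]
As $y_*\le q+1/K$, we obtain $\bar y+y_*\le2\mu(F)+5\epsilon+1/K$.
Substitute this in \eqref{eq:avgmin}, and use \eqref{eq:ideal} and $KM=\tilde O(T)$.
With probability at least $1-4\delta$, the total loss is at most
\[
\OPT(z)+2K\,R\Bigl(\frac T{2K}\Bigr)+\tilde O\Bigl(\frac{nT^2}{K^2}+\sqrt{KT}\Bigr).
\]
Replacing $\delta$ by $\delta/4$ completes the proof.
\end{proof}

\section{Optimality of the Reduction}

In this section we prove Theorem~\ref{thm:lower}.
We use the fact that one-way functions yield pseudorandom functions~\cite{HILL99,GGM86} and pseudorandom permutations~\cite{LR88}.
With a random $\kappa$-bit key, and block length $2\kappa$ for the permutation, no polynomial-time oracle algorithm distinguishes either from a random function with more than negligible advantage.
Here \emph{negligible} means $\kappa^{-\omega(1)}$.

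\subsection{The two games}

\paragraph{Moves.}
Fix a one-way function $\mathsf{ow}$.
A \emph{key} $\theta\in\{0,1\}^{4\kappa}$ consists of a string $u\in\{0,1\}^\kappa$ and of $\kappa$-bit keys for three objects:
\begin{itemize}
\item a pseudorandom function $\mathsf{tag}$ with values in $\{0,1\}^\kappa$;
\item a pseudorandom function $\mathsf{hash}$ with values in $\{\pm1\}\times[\kappa]$;
\item a pseudorandom permutation $\pi$ of the set $\{0,1\}^{2\kappa}$ of \emph{roots}.
\end{itemize}
A move is a triple $(\theta,\rho,b)$ with $\rho\in\{0,1\}^\kappa$ and $b\in\{\pm1\}^\kappa$.
A sequence is admissible if all its moves have the same key.
Thus $\theta$ plays the role of the target concept in the realizable setting.

Parse $\pi(r)$ as $(\sigma(r),e(r),\mathsf{id}(r))$, where $\sigma(r)\in\{\pm1\}$, the string $e(r)$ has $\log_2\frac1{2\alpha}$ bits, and $\mathsf{id}(r)$ has the remaining bits, of which there are at least $\kappa$.
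Call $r$ \emph{lucky} if $e(r)$ is all zeros.
The \emph{vote} of $(\rho,b)$ on $r$ is
\[
\sigma(r)\cdot g\cdot b_i,\qquad\text{where }(g,i)=\mathsf{hash}(\mathsf{id}(r),\rho).
\]

\paragraph{Actions.}
An action is a password or a ticket.
A \emph{password} is a string $u'\in\{0,1\}^\kappa$, and it is \emph{correct} if $\mathsf{ow}(u')=\mathsf{ow}(u)$.
The benchmark class $\cH$ is the set of passwords.

A \emph{ticket} of depth $d\in\{0,\dots,m\}$ is a list $(r,\rho^1,b^1,\dots,\rho^d,b^d)$ together with a string $\tau$.
It is \emph{valid} if $d=0$ or if $\tau$ is the value of $\mathsf{tag}$ on the list.
It is \emph{complete} if it is valid and $d=m$.
For a complete ticket $w$, let $\maj(w)\in\{\pm1\}$ be the majority of the votes of its $m$ pairs on its root $r$.

\paragraph{Feedback and losses.}
The feedback always contains $\mathsf{ow}(u)$.
If a valid ticket of depth less than $m$ is played against $(\theta,\rho,b)$, the feedback also contains $(\rho,b)$ and the tag of the list extended by this pair.
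We say that the extended ticket has been \emph{issued}.
In $\obs$, the feedback contains the loss as well.
The losses are given by the following table.
\begin{center}
\begin{tabular}{lll}
\hline
Action & Loss in $\hid$ & Loss in $\obs$\\
\hline
correct password & $1/2-\alpha$ & $1-\alpha$\\
complete ticket $w$ & $1/2-\alpha+\maj(w)/4$ & $0$ if $r$ is lucky and\\
 & & $\maj(w)=-1$; otherwise $1$\\
anything else & $1/2$ & $1$\\
\hline
\end{tabular}
\end{center}
One can make $\obs$ a pure bandit game by writing the rest of the feedback in the low-order bits of the loss. This changes each loss by an exponentially small amount.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The efficient learner draws a uniform root $r$, extends its ticket for $m$ rounds, and from then on plays the resulting complete ticket $w$.
Fix an admissible sequence.
Since $\pi$ is a permutation, $\sigma(r)$, $e(r)$ and $\mathsf{id}(r)$ are uniform and independent.
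Since $m$ is odd, $\maj(w)$ is $\sigma(r)$ times a function of $\mathsf{id}(r)$.
So $\maj(w)$ is a uniform sign, and independently $r$ is lucky with probability $2\alpha$.
In both games, the expected loss of $w$ therefore equals the loss of a correct password.
Each of the first $m$ rounds adds $\alpha$ to the regret.

The unbounded learner plays any password in the first round, inverts $\mathsf{ow}$, and plays a correct password afterwards.
\end{proof}

\subsection{The adversary}

The adversary draws $\theta$ uniformly.
A root is \emph{heavy} at round $t$ if tickets with this root were played in at least $m/2$ earlier rounds.
At most $2T/m$ roots ever become heavy.
Let $H_t$ be the set of all heavy roots in $\hid$, and the set of lucky heavy roots in $\obs$.

In round $t$ the adversary draws $\rho_t$ uniformly.
For a root $r$ with $\mathsf{hash}(\mathsf{id}(r),\rho_t)=(g,i)$, call $g_t(r)=\sigma(r)g$ its \emph{sign} and $i_t(r)=i$ its \emph{bucket}.
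The adversary sets $b_{t,i}$ to the majority of the signs of the members of $H_t$ in bucket $i$, using a fair coin for ties and empty buckets.
It then plays $(\theta,\rho_t,b_t)$.
The vote of round $t$ on $r$ is $v_t(r)=g_t(r)\,b_{t,i_t(r)}$.

\paragraph{The ideal experiment.}
Fix a polynomial-time learner.
The interaction and its regret can be computed in polynomial time with oracle access to $\pi$, $\mathsf{tag}$ and $\mathsf{hash}$.
Replacing all three by independent random functions therefore changes the expected regret negligibly.
After this change, except with negligible probability, the strings $\rho_t$ are distinct and the roots that are played have distinct values of $\mathsf{id}$.
In that case distinct pairs $(r,t)$ give distinct inputs to $\mathsf{hash}$.
So, at another negligible cost, we may assume that all pairs $(g_t(r),i_t(r))$ are uniform, that each root is lucky with probability $2\alpha$, and that these variables and $\mathsf{tag}$ are mutually independent.

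In $\obs$ we make one more change: the learner is always told that its loss is $1$.
This has no effect up to and including the first action whose true loss is less than $1$.
So it does not change the probability that such an action is ever played, which is the only quantity we will bound in that game.
We call the result the \emph{ideal experiment}.

Let $\cV$ consist of the learner's coins, $\mathsf{ow}(u)$, the function $\mathsf{tag}$, the set of lucky roots, and all pairs $(\rho_t,b_t)$.
It determines all actions and all sets $H_t$.
Call $\cV$ \emph{regular} if no correct password is played, and every valid ticket of positive depth that is played was issued earlier.
The ideal experiment can be simulated efficiently from $\mathsf{ow}(u)$, so the first condition fails with negligible probability.
The second fails with probability at most $T2^{-\kappa}$, since the first violation requires guessing an unseen value of $\mathsf{tag}$.

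\begin{lem}\label{lem:votes}
In the ideal experiment the actions are independent of the set of lucky roots.
Moreover, conditioned on $\cV$, for every root $r$ the votes $v_1(r),\dots,v_T(r)$ are independent.
The conditional mean of $v_t(r)$ is $0$ if $r\notin H_t$, and is at least $(2+2|H_t|/\kappa)^{-1/2}$ if $r\in H_t$.
\end{lem}

\begin{proof}
Condition on the lucky roots and on everything before round $t$; this fixes $H_t$.
Consider flipping the signs of all roots in bucket $i$, together with the coin of that bucket.
This preserves probabilities, flips $b_{t,i}$, and changes no vote.
Hence $b_t$ is uniform and independent of the vector of votes $v_t$, whose law $P_{H_t}$ depends only on $H_t$.

In particular the pairs $(\rho_t,b_t)$ are i.i.d.\ uniform whatever the lucky roots are, which gives the first statement.
The signs and buckets of round $t$ affect later rounds only through $b_t$.
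So, given $\cV$, the vectors $v_1,\dots,v_T$ have the product law $\prod_tP_{H_t}$.

If $r\notin H_t$, then $g_t(r)$ is independent of $(b_t,i_t(r))$ and the vote has mean $0$.
Suppose that $r\in H_t$ shares its bucket with $q$ other members of $H_t$, whose signs sum to $S$.
The mean of its vote is $\Pr[S=0]$ for even $q$, and $\frac12\Pr[|S|=1]$ for odd $q$.
Both equal $\binom{2k}{k}4^{-k}$ with $k=\lceil q/2\rceil$.
This is at least $(2+2q)^{-1/2}$, because $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$.
Finally $\E q\le|H_t|/\kappa$, and Jensen's inequality applies.
\end{proof}

Suppose that $\cV$ is regular and that a complete ticket with root $r$ is played.
Tracing back how it was issued, we find rounds $t_1<\dots<t_m$, determined by $\cV$, such that a ticket with root $r$ was played in each, and the votes of the complete ticket are $v_{t_1}(r),\dots,v_{t_m}(r)$.
Thus
\begin{equation}\label{eq:heavy}
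r\text{ is heavy in the last }(m-1)/2\text{ of the rounds }t_1,\dots,t_m.
\end{equation}

\subsection{Bounding the regret from below}

We need an elementary estimate, which is proved in Appendix~\ref{app:majority}.

\begin{lem}\label{lem:majority}
Let $m\ge3$ be odd. Consider $m$ independent signs with nonnegative means, of which at least $(m-1)/2$ have mean at least $\beta$.
Then their majority has mean at least $\min\{1,\beta\sqrt m\}/6$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We have $|H_t|\le2T/m$. Put $\beta=(2+4T/(\kappa m))^{-1/2}$. Then
\[
\frac{1}{\beta^2m}=\frac2m+\frac{4T}{\kappa m^2}\le\frac{\alpha^2+2^{-10}}{\alpha^2}\le\frac1{(24\alpha)^2}.
\]
Condition on a regular $\cV$ in the ideal experiment.
By Lemma~\ref{lem:votes}, \eqref{eq:heavy} and Lemma~\ref{lem:majority}, every complete ticket $w$ that is played has $\E[\maj(w)\mid\cV]\ge4\alpha$.
Hence every action that is played has conditional expected loss at least $1/2$, whereas $\OPT=(1/2-\alpha)T$.
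So in the real game the expected regret is at least $\alpha T$ minus a negligible term, which is at least $\alpha T/2$ for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\Lambda=\ln(\kappa m/\alpha)=O(\log\kappa)$.
By the first part of Lemma~\ref{lem:votes}, given the actions, the number of lucky roots that ever become heavy is binomial with mean at most $4\alpha T/m$.
By \eqref{eq:binomial}, except with probability $e^{-\kappa}$ we have $|H_t|\le8\alpha T/m+\kappa$ for all $t$.
Condition on a regular $\cV$ for which this holds, and put $\beta=(4+16\alpha T/(\kappa m))^{-1/2}$.
Since $m\ge\kappa$, for large $\kappa$
\[
\frac1{\beta^2m}=\frac4m+\frac{16\alpha T}{\kappa m^2}\le\frac4m+\frac{1}{256\Lambda}\le\frac1{128\Lambda}.
\]
Consider a complete ticket with a lucky root that is played.
By Lemma~\ref{lem:votes} and \eqref{eq:heavy}, its $m$ votes are independent and their sum has mean at least $\beta m/3$.
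By Hoeffding's inequality, the sum is negative with probability at most $e^{-\beta^2m/18}\le e^{-7\Lambda}$.

There are $T\le e^{2\Lambda}$ rounds, and $e^{-5\Lambda}\le\alpha/4$.
So the probability of ever playing an action of loss less than $1$ is at most $\alpha/4$ plus a negligible term.
For large $\kappa$, the expected loss in the real game is therefore at least $(1-\alpha/2)T$, whereas $\OPT=(1-\alpha)T$.
\end{proof}

\section{Discussion}

We have shown that efficient learning against oblivious adversaries implies efficient learning against adaptive ones under any feedback.
Assuming one-way functions, we have also determined the worst-case loss in regret.
Theorem~\ref{thm:interleaving} does not refer to losses or benchmarks, so it applies equally to other guarantees of randomized online algorithms that hold on average over the seed.

Two questions remain.
\begin{itemize}
\item The games of Theorem~\ref{thm:lower} use a promise on the sequence, as in the realizable setting, and a benchmark class smaller than the action set, as in improper learning.
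Are the exponents $4/5$ and $5/6$ still optimal when every sequence is admissible and $\cH=\cW$?
\item Is there a natural property of the oblivious learner, perhaps a form of stability or privacy, under which a black-box reduction preserves $\sqrt T$ regret with bandit feedback?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:majority}}\label{app:majority}

Majority is monotone, so lowering the mean of a sign cannot raise the mean of the majority.
Let $k=(m-1)/2$, and let $\psi(a)$ be the mean of the majority when $k$ signs have mean $a$ and the others have mean $0$.
Since $\psi(0)=0$, it suffices to show that $\psi'(a)\ge\sqrt m/6$ for $0\le a\le1/\sqrt m$.

The derivative with respect to the mean of one sign is the probability of the event $E$ that the other $m-1$ signs sum to zero.
So $\psi'(a)=k\Pr_a[E]$, where $k-1$ of those signs, say $v_1,\dots,v_{k-1}$, have mean $a$.
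Under the uniform distribution $\Pr_0[E]=\binom{2k}{k}4^{-k}\ge1/\sqrt{2m}$, and each $v_i$ is still uniform given $E$.
By Jensen's inequality applied to the logarithm of the product,
\[
\frac{\Pr_a[E]}{\Pr_0[E]}=\E_0\Bigl[\prod_{i=1}^{k-1}(1+av_i)\Bigm|E\Bigr]\ge(1-a^2)^{(k-1)/2}\ge\Bigl(1-\frac1m\Bigr)^{m/4}\ge\frac1{\sqrt2}.
\]
As $k\ge m/3$, we get $\psi'(a)\ge\frac m3\cdot\frac1{2\sqrt m}=\frac{\sqrt m}6$. \qed

\section{Proof of Proposition~\ref{prop:points}}\label{app:points}

The target labels one point $a\in\{0,1\}^d$ by $+1$ and all others by $-1$, so the regret is the number of mistakes.

\emph{Oblivious adversaries.}
Let $\gamma=T^{-1/4}$.
Draw $N=\lceil\gamma^{-2}\rceil$ classifiers, each labeling every point by $+1$ independently with probability $\gamma$.
Except with probability $e^{-1/\gamma}\le\gamma$, one of them labels $a$ by $+1$.
The first that does makes at most $\gamma T$ mistakes in expectation on any fixed realizable sequence.
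Run Exp3.P on these classifiers with $\delta=1/T$.
The expected number of mistakes is at most $2\gamma T+\tilde O(\sqrt{NT})=\tilde O(T^{3/4})$.

\emph{An adaptive adversary.}
Draw $a$ uniformly.
Let $h_t$ be the classifier played in round $t$, and let $C_t$ be the set of points that $h_1,\dots,h_{t-1}$ all label as they label $a$.
If $C_t=\{a\}$, the adversary plays $(a,+1)$.
Otherwise it draws $x$ uniformly from $C_t\setminus\{a\}$ and plays $(a,+1)$ or $(x,-1)$, each with probability $1/2$.

Fix the learner's coins, and call the list of the values $h_i(a)$ and of the losses in rounds $i<t$ the \emph{transcript}.
It takes at most $4^{t-1}$ values, and it determines $h_1,\dots,h_t$ and $C_t$.
A given transcript has the same probability under every $a\in C_t$, and probability zero under every other $a$.
So, given a transcript with $|C_t|\ge2$, both $a$ and $x$ are uniform on $C_t$, and $h_t$ errs with probability exactly $1/2$.
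A transcript with $|C_t|=1$ determines $a$, so it has probability at most $2^{-d}$.
For $t\le d/2$ such transcripts have total probability at most $1/4$.
Hence each round is a mistake with probability at least $3/8$. \qed

\end{document}
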